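\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calR}{\mathcal R}
\newcommand{\calK}{\mathcal K}
\newcommand{\hw}{\hat w}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Rare Gate Disagreements Branch:\\
The Exact Recovery Law of Finite-Batch SGD after Pretraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretraining with weight decay can bring ReLU units so close together that online stochastic gradient descent (SGD) rarely samples an input on which their gates differ. Zhao et al.\ (2026) proved, for two units in the plane, that SGD then fails for a long but finite time on a target task that gradient flow solves quickly. We determine the probability that SGD ever recovers, at every width and in every input dimension. With step size $\eta$, batch size $b$, weight decay $\lambda$ and pretraining time $T$, put $\Gamma=(b/\eta)(1-\eta\lambda)^{\lfloor T/\eta\rfloor}$. As $\eta\to0$, uniformly in $b$, the recovery probability is $\Phi(\Gamma\xi)+o(1)$, where $\xi$ depends only on the initialization and $\Phi$ is the survival probability of an explicit jump process. Plasticity is therefore lost in a window of bounded width around $T=\lambda^{-1}\log(b/\eta)$, and a run either recovers on the gradient-flow schedule or never recovers. In the plane the limit reduces to a continuous-state branching process, and the failure probability is a Gumbel distribution function of $T$. The law holds at almost every initialization from which source gradient flow converges to a fit that keeps all units. For $m$ units in dimension $d$, small Gaussian initializations have this property with limiting probability at least $1-2me^{-d/10}$.
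\end{abstract}

\section{Introduction}

Pretraining can leave a network less able to learn a new task than it was at initialization \citep{ash2020,dohare2024}. One cause is that units become clones, that is, positive multiples of one another, which gradient updates cannot pull apart \citep{joudaki2026}. Finite pretraining produces only approximate clones. We ask for the probability that finite-batch stochastic gradient descent (SGD) ever separates them.

\citet{zhao2026} isolated this problem in a two-unit ReLU network on the plane, with source label $\max\{x_1,0\}$ and target label $|x|$. After source training for time $T$, gradient flow (GF) reaches a fixed target risk in time linear in $T$. Their Theorem~1 bounds the probability that SGD does so within time $H$ by
\begin{equation}\label{eq:old}
 \varepsilon+\frac{Cb}{\eta}e^{-\gamma T}+C\Bigl(1+\frac{T+H}{\eta}\Bigr)e^{-c/\eta},\qquad \gamma<\lambda,
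\end{equation}
on a set of initializations with Gaussian probability near one percent. This estimate is one-sided, and it says nothing once $H\ge e^{c/\eta}$. They prove recovery only for fixed $T$. Their simulations suggest that the recovery probability is a function of the \emph{disagreement budget}, the angle between the units multiplied by $b/\eta$.

We prove that it is, and we identify the function. The result holds at any width and input dimension, with an infinite target horizon.

\paragraph{Mechanism.}
A sample on which two gates differ increases the angle between the units by order $\mu=\eta/b$. Such samples arrive at a rate proportional to the angle divided by $\mu$, and between them the angle shrinks. Measured in units of $\mu$, the separation thus behaves like a population: each disagreement makes later ones more likely. The mean of this population grows at the rate predicted by GF, yet it dies out with positive probability. We show that survival leads to recovery and extinction to permanent failure.

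\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An exact recovery law} (Theorem~\ref{thm:main}). We compute the probability of ever recovering up to $o(1)$, with SGD in both phases and uniformly in the batch size. In the plane the law has a closed form.
\item \textbf{A sharp threshold} (Corollaries~\ref{cor:window} and~\ref{cor:same}). The failure bound holds with $\gamma=\lambda$ and $H=\infty$, and it is matched by a recovery bound. Runs that recover do so at the GF time.
\item \textbf{Any width and dimension} (Proposition~\ref{prop:scope}). The admissible initializations include all those in \eqref{eq:old}. They include most small Gaussian initializations when $d\gg\log m$.
\end{itemize}

\section{Related Work}

\paragraph{Plasticity and gate disagreements.}
The closest work is \citet{zhao2026}, and we know of no later strengthening of \eqref{eq:old}. We take from it the model, the projective coordinates and the budget. We also use three of its ideas: updates with a common gate contract the separation; the probability of a first disagreement can be summed along this contraction; and source residuals are small where gates differ. That paper compares its simulations with a heuristic in which the first disagreement always causes recovery. Our limit accounts for all later disagreements and has a different constant. The scaling limit, the escape estimate, the Lyapunov function that removes the horizon, and the exact asymptotics of source SGD are new here.

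\paragraph{Attraction to invariant sets.}
Sufficient noise prevents convergence to unstable points \citep{pemantle1990}, whereas noise that vanishes on an invariant set can make that set attracting \citep{chen2023,ziyin2023}. Those criteria decide whether a set attracts. We compute the probability of capture as a function of the distance from it.

\paragraph{Alignment and condensation.}
Small initialization aligns ReLU units before they grow \citep{maennel2018,xu2023}. Our verification that small initializations are admissible follows this familiar pattern, with a mass-weighted angular error like the one \citet{tsikouras2026} use for a linear teacher. Condensation under weight decay is studied for GF by \citet{xu2026} and for noisy mean-field SGD by \citet{liang2026}. These works concern a single task.

\paragraph{Branching limits.}
Continuous-state branching processes and the computation of extinction from their Laplace exponents are classical \citep{jirina1958,lamperti1967,grey1974}; see \citet{fang2020} for varying environments. Joining an early branching phase to a later deterministic phase is standard for epidemics \citep{ball1995}. We borrow that strategy and prove the estimates it requires for SGD.

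\section{Setting and Main Results}\label{sec:setup}

\paragraph{Model, tasks, and training.}
Fix integers $m,d\ge2$ and $\lambda\in(0,1/5]$. Let $X$ be uniform on the ball of radius $\sqrt{d+2}$ in $\R^d$. Positively $2$-homogeneous functions then have the same mean under $X$ as under $N(0,I_d)$. With $\sigma(t)=\max\{t,0\}$, the network and the two labels are
\[
 f_\theta(x)=\sum_{i=1}^ma_i\sigma(w_i^\top x),\qquad y_s(x)=\sigma(x_1),\qquad y_t(x)=|x|.
\]
The risk is $R_y=\frac12\E(f_\theta(X)-y(X))^2$, and GF is the gradient flow of $F_y=R_y+\frac\lambda2|\theta|^2$. Subscripts $s,t$ denote source and target. Put $z_i=(a_i,w_i)$, $\varsigma=1-\eta\lambda$ and $\mu=\eta/b$. On a fresh batch $X_1,\dots,X_b$, SGD makes the update
\begin{equation}\label{eq:sgd}
 z_i^+=\bigl(\varsigma I+\eta M(v_i)\bigr)z_i,\quad
 v_i=\frac1b\sum_{j=1}^b(y-f_\theta)(X_j)\ind_{w_i^\top X_j>0}X_j,\quad
 M(v)=\begin{pmatrix}0&v^\top\\v&0\end{pmatrix}.
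\end{equation}
Update $n$ occurs at time $n\eta$. The case $m=d=2$ is the model of \citet{zhao2026}. Define
\[
 q=\E[|X|\sigma(e_1^\top X)],\qquad A=q-\lambda,\qquad B_s=1-2\lambda,\qquad B_t=2A.
\]
We have $q=2/\pi$ for $d=2$, and the Gaussian form of the expectation shows that $q$ increases with $d$. Hence $0<B_s<B_t<2q$.

\paragraph{Initialization.}
For positive heads $a_i$, let
\[
 u_i=w_i/a_i,\qquad s_i=u_i-u_1,\qquad s=(s_1,\dots,s_m),\qquad\Delta=|s|.
\]
The units are clones exactly when $\Delta=0$. Source GF has the equilibria
\[
 \calS=\Bigl\{\theta:\ a_i>0,\ w_i=a_ie_1\text{ for all }i,\ \textstyle\sum_ia_i^2=B_s\Bigr\}.
\]
Let $\calU$ be the set of $\theta_0$ whose source flow keeps every $w_i$ nonzero and converges to a point of $\calS$. By Lemma~\ref{lem:profile}, $\calU$ is open, and along this flow the \emph{splitting profile}
\[
 \xi(\theta_0)=\lim_{t\to\infty}e^{\lambda t}s(t)
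\]
exists and lies in $\calZ=\{\zeta\in(e_1^\perp)^m:\zeta_1=0\}$. Put $\calU_*=\{\theta_0\in\calU:\xi(\theta_0)\ne0\}$.

\paragraph{A risk gap.}
The predictor $\omega\sigma(u^\top x)$ with $|u|=1$ has target risk $d/2-q\omega+\omega^2/4\ge d/2-q^2$. Fix a level
\[
 R_*\in\bigl[\tfrac d2-\tfrac32q^2,\ \tfrac d2-q^2\bigr),
\]
which clones cannot reach. For $d=2$ the level $0.4$ of \citet{zhao2026} is allowed. For a target run, $\tau\in[0,\infty]$ is the first time at which $R_t\le R_*$. We write $\tau_w(T)$ when the run is SGD preceded by $N=\lfloor T/\eta\rfloor$ source updates, and $\tau_{\rm GF}(T)$ when both phases are GF. Set
\[
 \Gamma=\frac b\eta(1-\eta\lambda)^N .
\]

\begin{theorem}[Recovery law]\label{thm:main}
Let $\Phi:\calZ\to[0,1)$ be the survival probability defined in Section~\ref{sec:jump}. It is continuous and satisfies
\begin{equation}\label{eq:Phibounds}
 e^{-C|\zeta|}\le1-\Phi(\zeta)\le e^{-c|\zeta|}.
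\end{equation}
For every compact $K\subset\calU_*$ there are $T_0,c_*>0$ for which the following hold uniformly over $\theta_0\in K$.

\textbf{(a) Gradient flow.} For $T\ge T_0$, $\tau_{\rm GF}(T)=\lambda T/A+O(1)$.

\textbf{(b) Probability of recovery.} As $\eta\to0$, uniformly over $b\ge1$ and $T_0\le T\le e^{c_*b/\eta}$,
\[
 \Pp\bigl(\tau_w(T)<\infty\bigr)=\Phi\bigl(\Gamma\,\xi(\theta_0)\bigr)+o(1).
\]

\textbf{(c) Time of recovery.} For each $\varepsilon>0$ there are $L,\eta_0>0$ such that, for $\eta\le\eta_0$ and all $b,T$ as in (b),
\[
 \Pp\bigl(\tau_w(T)<\infty,\ |\tau_w(T)-\lambda T/A|>L(1+\eta T)\bigr)\le\varepsilon.
\]

\textbf{(d) The plane.} For $d=2$ and every width, $\Phi(\zeta)=1-e^{-\kappa\diam\zeta}$. Here $\diam\zeta=\max_{i,j}|\zeta_i-\zeta_j|$, and $\kappa\in(0,1/(\pi\lambda))$ is determined by $\lambda$ through \eqref{eq:kappa}.
\end{theorem}

Throughout, $c$ and $C$ are positive constants that may depend on $m,d,\lambda,R_*$ and the compact sets involved, but never on $b$, $\eta$ or $T$.

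\begin{corollary}[Sharp window]\label{cor:window}
In the range of Theorem~\ref{thm:main}(b), as $\eta\to0$, the recovery probability tends to one if and only if $\Gamma\to\infty$, and to zero if and only if $\Gamma\to0$. If $d=2$, $\eta\log b\to0$ and $T=\lambda^{-1}(\log(b/\eta)+t)$ with $t$ fixed, then
\[
 \Pp\bigl(\tau_w(T)=\infty\bigr)\longrightarrow\exp\bigl(-\kappa\diam\xi(\theta_0)\,e^{-t}\bigr).
\]
\end{corollary}
\begin{proof}
The first claim follows from (b) and \eqref{eq:Phibounds}. In the second, $\eta T\to0$, so $\Gamma\to e^{-t}$.
\end{proof}

For comparison with \eqref{eq:old}, part (b) gives, for every $\varepsilon>0$, all small $\eta$ and all $T\ge T_0$,
\[
 \Pp\bigl(\tau_w(T)<\infty\bigr)\le\varepsilon+\frac{Cb}{\eta}e^{-\lambda T}+Te^{-c_*b/\eta}.
\]

\paragraph{Which initializations are covered.}
Call $\theta_0$ \emph{trainable} if target GF from $\theta_0$ reaches risk strictly below $R_*$ with all $w_i$ nonzero along the way. This is an open condition. By Lemma~\ref{lem:track}, target SGD from a trainable point succeeds in bounded time with probability $1-O(\mu)$. At such points the failure in Theorem~\ref{thm:main} is caused by pretraining.

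\begin{proposition}[Admissible initializations]\label{prop:scope}
(i) The set $\calU_*$ is open, and $\calU\setminus\calU_*$ has Lebesgue measure zero.

(ii) For $m=d=2$, the trainable part of $\calU_*$ contains the initializations of \citet[Theorem~1]{zhao2026}.

(iii) If $\theta_0\sim N(0,\alpha^2I)$, then
\[
 \liminf_{\alpha\to0}\Pp(\theta_0\in\calU_*\text{ and $\theta_0$ is trainable})\ge\max\{2^{-m},\,1-2me^{-d/10}\}.
\]
\end{proposition}

\section{Gate Disagreements Reproduce}\label{sec:jump}

Target GF from a point of $\calS$ keeps $u_i=e_1$ and the ratios of the heads. The total amplitude solves $\dot B=B(B_t-B)$ with $B(0)=B_s$. Put
\[
 \beta(t)=q-B(t)/2\in[\lambda,\,q-B_s/2].
\]
Let $\varrho$ be the density of $X$, evaluated on the hyperplane $e_1^\perp$. Take a Poisson process of points $(t,\psi,x)\in\R_+\times\R\times e_1^\perp$ with intensity $dt\,d\psi\,\varrho(x)\,dx$. Define a process $Z(t)\in\calZ$ with $Z(0)=\zeta$ by
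\begin{equation}\label{eq:Z}
 \dot Z=-\beta(t)Z\ \text{ between points},\qquad
 Z_i\mapsto Z_i+|x|x\bigl(\ind_{\psi+x^\top Z_i>0}-\ind_{\psi>0}\bigr)\ \text{ at a point}.
\end{equation}
A point has an effect only if the hyperplane $\{Z':\psi+x^\top Z'=0\}$ cuts the set $\{Z_1,\dots,Z_m\}$, and it then pushes the two parts away from each other. The jump rate is at most $C|Z|$ and the jumps are bounded, so there is no explosion. Define
\[
 \Phi(\zeta)=\Pp\bigl(|Z(t)|\to\infty\bigr).
\]

\begin{proposition}[Survival or extinction]\label{prop:jump}
Almost surely $|Z(t)|$ tends to $0$ or to $\infty$, and \eqref{eq:Phibounds} holds. For $d=2$, the equation
\begin{equation}\label{eq:kappa}
 \dot\kappa(t)=\beta(t)\kappa(t)-H(\kappa(t)),\qquad H(k)=\frac1\pi\Bigl(1-\frac{1-e^{-4k}}{4k}\Bigr),
\end{equation}
has a unique solution on $[0,\infty)$ that stays in a compact subset of $(0,\infty)$. Theorem~\ref{thm:main}(d) holds with $\kappa=\kappa(0)$.
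\end{proposition}
\begin{proof}
Since $\beta\ge\lambda$, the conditional probability of no jump after time $t$ is at least $e^{-C|Z(t)|}$. Thus $\Pp(Z\to0\mid\mathcal F_t)\ge e^{-C|Z(t)|}$. By L\'evy's zero--one law the left side tends to zero outside $\{Z\to0\}$, so $|Z(t)|\to\infty$ there. Taking $t=0$ gives the lower bound in \eqref{eq:Phibounds}.

Let $e\in e_1^\perp$ be a unit vector. Rotational symmetry gives $\E[|X|\ind_{(e_1+te)^\top X>0}\,e^\top X]=qt/\sqrt{1+t^2}$. Differentiating at $t=0$ yields $\int|x|(x^\top e)^2\varrho(x)\,dx=q$. Now take $e=Z_i/|Z_i|$. Jumps of $Z_i$ with mark $x$ have rate $|Z_i||x^\top e|\varrho(x)\,dx$ and increase $|Z_i|$ by at least $|x||x^\top e|$. The drift of $e^{-c|Z_i|}$ is therefore at most
\[
 |Z_i|e^{-c|Z_i|}\bigl[c(\beta(t)-q)+Cc^2\bigr].
\]
This is nonpositive for small $c$, because $\beta-q\le-B_s/2$. Hence $\Pp(Z\to0)\le e^{-c|\zeta_i|}$ for each $i$, which gives the upper bound.

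For $d=2$, the $Z_i$ lie on a line and $\varrho=1/(4\pi)$ on $[-2,2]$. Cuts with mark $x$ have rate $|x|\varrho(x)\diam Z\,dx$ and increase $\diam Z$ by exactly $x^2$. So $\diam Z$ decays at rate $\beta(t)$, and at rate $\diam Z/\pi$ it jumps by a uniform variable on $[0,4]$. It is a continuous-state branching process, whatever the width. Applying its generator shows that $e^{-\kappa(t)\diam Z(t)}$ is a bounded martingale for every positive solution of \eqref{eq:kappa}.

The ratio $H(k)/k$ decreases from $q=2/\pi$ to $0$. Let $\kappa_-<\kappa_+$ be the points where it equals $q-B_s/2$ and $\lambda$. Then $\kappa_+<1/(\pi\lambda)$, and $[\kappa_-,\kappa_+]$ is invariant for \eqref{eq:kappa} in reverse time. Solving backward from times tending to infinity and passing to a subsequence gives a solution inside this interval. For any solution in a compact subset of $(0,\infty)$, the martingale converges to $\ind_{Z\to0}$. Therefore $1-\Phi(\zeta)=e^{-\kappa(0)\diam\zeta}$, which also proves uniqueness.
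\end{proof}

\section{Identical Checkpoints and Batch Sizes}

The process \eqref{eq:Z} governs target SGD from any checkpoint whose separation is of order $\mu$ and transverse to $e_1$.

\begin{proposition}[Critical checkpoints]\label{prop:critical}
Let $\eta\to0$ with arbitrary batch sizes. Start target SGD from states that converge to a point of $\calS$ and satisfy $s/\mu\to\zeta\in\calZ$. Then $\Pp(\tau<\infty)\to\Phi(\zeta)$. On $\{\tau<\infty\}$,
\[
 \tau=A^{-1}\log(1/\mu)+O_{\Pp}\bigl(1+\eta\log(1/\mu)\bigr).
\]
Moreover, $\Phi$ is continuous.
\end{proposition}

\begin{corollary}[Source-GF checkpoint]\label{cor:same}
If the source phase uses GF and the target phase uses SGD, then Theorem~\ref{thm:main}(b,c) holds for all $T\ge T_0$ with $\Gamma=be^{-\lambda T}/\eta$.
\end{corollary}

\citet{zhao2026} showed that $b\gtrsim\eta e^{\lambda T}$ is necessary for recovery with fixed probability within their horizon. By Corollary~\ref{cor:same} and \eqref{eq:Phibounds}, this order of batch size is necessary however long the run lasts, and it is also sufficient.

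\section{Proof Overview}

\paragraph{Target phase.}
From separation $\Delta$, the probability of ever recovering is at most $C\Delta/\mu$ (Section~\ref{sec:capture}). Over an infinite horizon the amplitude does make large excursions, so we use a Lyapunov function that contracts even during them. From a mostly angular separation, the probability of not recovering is at most $C\mu/\Delta$ (Section~\ref{sec:escape}). In between, $s/\mu$ converges to $Z$ on bounded time intervals, and $Z$ eventually enters one of these two regimes (Section~\ref{sec:critical}).

\paragraph{Source phase and composition.}
The checkpoint must be known to relative accuracy $o(1)$, although $s$ is far smaller than the fluctuations of the parameters. This is possible because source noise acts on $s$ multiplicatively. Appendix~\ref{app:sourceSGD} proves that $s=\varsigma^N(\xi+o_{\Pp}(1))$ in the relevant range, and Appendix~\ref{app:compose} joins the phases.

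\section{Proof of the Target Recovery Law}\label{sec:target}

\paragraph{Coordinates.}
A hat denotes normalization to unit length. Write
\[
 h_i=a_i/|w_i|,\qquad\omega_i=a_i|w_i|,\qquad B=\textstyle\sum_i\omega_i,\qquad k_i=a_i^2-|w_i|^2,\qquad S_i=a_i+|w_i|.
\]
Dots are derivatives along GF. The symbols $\E_n$ and $\Var_n$ condition on the first $n$ batches, and $\bar v_i=\E_nv_i$. Two gates at angle $\vartheta$ disagree with probability $\vartheta/\pi$. For vectors $u,u'$ at angle $\vartheta$, the Gaussian formula of \citet{tian2017} is
\begin{equation}\label{eq:kernel}
 \calK(u,u'):=\E[\sigma(u'^\top X)\ind_{u^\top X>0}X]
 =\frac{u'}2+\frac{|u'|}{2\pi}\bigl[\vartheta(\hat u-\hat u')-(\vartheta-\sin\vartheta)\hat u\bigr].
\end{equation}
It is locally Lipschitz for nonzero arguments. The last term is $O(\vartheta^2)$ and has local Lipschitz constant $O(\vartheta)$. On the target, $\bar v_i=q\hw_i-\sum_ja_j\calK(w_i,w_j)$. On the source, $q\hw_i$ is replaced by $\calK(w_i,e_1)$. With $\phi_i=\bar v_i^\top\hw_i$, GF satisfies
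\begin{equation}\label{eq:flow}
\begin{gathered}
 \dot\hw_i=h_i(\bar v_i-\phi_i\hw_i),\qquad\dot h_i=\phi_i(1-h_i^2),\qquad\dot\omega_i=|z_i|^2\phi_i-2\lambda\omega_i,\\
 \dot S_i=(\phi_i-\lambda)S_i,\qquad\dot k_i=-2\lambda k_i.
\end{gathered}
\end{equation}
In projective coordinates, \eqref{eq:sgd} reads $u_i^+=\Psi_{v_i}(u_i)$ with $\Psi_v(u)=(\varsigma u+\eta v)/(\varsigma+\eta v^\top u)$. Subtraction gives the exact identity
\begin{equation}\label{eq:split}
 s_i^+=\mathsf G_is_i+\bigl[\Psi_{v_i}(u_i)-\Psi_{v_1}(u_i)\bigr],\qquad
 \mathsf G_i=\frac{\varsigma I-\eta\Psi_{v_1}(u_1)v_1^\top}{\varsigma+\eta v_1^\top u_i}.
\end{equation}
The bracket vanishes when all gates agree on the batch.

\paragraph{Pathwise bounds.}
Since $(y-f)f\le y^2/4$, squaring \eqref{eq:sgd} gives
\[
 |\theta^+|^2\le(1-\eta\lambda)|\theta|^2+\eta(d+2)+O(\eta^2)
\]
on any fixed ball. A sufficiently large ball is thus invariant for small $\eta$, and $|\theta|,|v_i|\le C$ at all times. Also
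\begin{equation}\label{eq:balance}
 k_i^+=\varsigma^2k_i+\eta^2\bigl[(v_i^\top w_i)^2-a_i^2|v_i|^2\bigr]\le(\varsigma^2-\eta^2|v_i|^2)k_i,
 \qquad|k_{i,n}|\le|k_{i,0}|e^{-2\lambda n\eta}+C\eta.
\end{equation}
Fix $a_*>0$. The next two results concern target runs started in
\[
 \calR_\nu=\{\theta:\ a_i\ge a_*,\ |k_i|\le\nu\text{ for all }i,\ \ B_s-\nu\le B\le B_t+\nu,\ \ \Delta\le\nu\}.
\]

\subsection{Permanent Capture}\label{sec:capture}

\begin{proposition}\label{prop:capture}
There are $\nu,C>0$ such that, for small $\eta$ and every $b$, target SGD from a state in $\calR_\nu$ with separation $\Delta_0$ satisfies $\Pp(\tau<\infty)\le C\Delta_0/\mu$.
\end{proposition}
\begin{proof}
Write $z_i=\rho_iz_1+\tilde z_i$ with $\tilde z_i\perp z_1$. Put $Y=(\sum_i|\tilde z_i|^2)^{1/2}$ and $S=S_1$. Initially $c\le\rho_i\le C$ and $Y\le C\Delta_0$. We choose a small $\nu_1$, then $\nu\ll\nu_1$, then $\eta\le\nu$. Let $n_*\le\infty$ be the first $n$ such that $Y_n>\nu_1S_n$, or $|\rho_{i,n}-\rho_{i,0}|>\nu_1$ for some $i$, or the preceding batch contained a disagreement. All estimates below are for $n<n_*$.

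\emph{The first unit stays regular.} We claim that $0<a_1\le2|w_1|$, or equivalently that $a_1>0$ and $k_1\le\frac34a_1^2$. Since $|\theta|\le C|z_1|$, there is a constant $c_1$ such that $|z_1|\le c_1$ implies $|f_\theta(x)|\le|x|$ for all $x$. In that case $v_1^\top w_1\ge0$, so $a_1^+\ge\varsigma a_1$, and \eqref{eq:balance} preserves the claim. If $|z_1|>c_1$, then $a_1>0$ and $|k_1|\le C\nu$ give $h_1=1+O(\nu)$, and one update changes $h_1$ by $O(\eta)$. The claim follows by induction.

Consequently $|w_1|\asymp|z_1|\asymp S$, however small these become. The angles between the $w_i$ are at most $CY/S$. Since $4a_1|w_1|=S^2+O(|k_1|)$,
\[
 \bar v_1=\bar\beta(S)\hw_1+O(\nu_1),\qquad\bar\beta(S)=q-\frac{S^2}8\sum_i\rho_{i,0}^2 .
\]

\emph{A Lyapunov function valid at every amplitude.} Let $g(S)$ be $1-\bar\beta(S)/\lambda$ truncated to $[-1,1]$. Define $G>0$ by $d\log G/d\log S=g(S)$ and $G(1)=1$. Since $q>2\lambda$, we have $g=-1$ near $S=0$, so $G(S)\asymp1/S$ on the range of $S$. Put $V=YG(S)$.

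Let $Q=\varsigma I+\eta M(v_1)$, and define $V'=(\sum_i|Q\tilde z_i|^2)^{1/2}G(S^+)$ for every batch. On a batch without disagreements all units are multiplied by $Q$, so $V^+\le V'$. We have $S^+/S=1+\eta(v_1^\top\hw_1-\lambda)+O(\eta^2)$. Hence, for $Y>0$,
\[
 \frac{V'}V=1+\eta\Bigl[-\lambda+Y^{-2}\sum_i\tilde z_i^\top M(v_1)\tilde z_i+g(S)(v_1^\top\hw_1-\lambda)\Bigr]+O(\eta^2).
\]
If $\tilde z=(\tilde a,\tilde w)$ is orthogonal to $z_1$, then $\tilde z^\top M(\hw_1)\tilde z=-2h_1\tilde a^2\in[-|\tilde z|^2,0]$. The mean of the bracket is therefore at most
\[
 -\lambda+\max\{-\bar\beta,0\}+g\cdot(\bar\beta-\lambda)+C\nu_1\le-\lambda+C\nu_1,
\]
because $g\cdot(\bar\beta-\lambda)\le0$ always and $g=1$ when $\bar\beta<0$. It follows that $\E[V_n\ind_{n<n_*}]\le(1-\eta\lambda/2)^nV_0$, and so
\begin{equation}\label{eq:sum}
 \E\sum_{n<n_*}\eta\,Y_n/S_n\le C\Delta_0 .
\end{equation}

\emph{The stopping time is usually infinite.} A batch contains a disagreement with conditional probability at most $CbY/S$. By \eqref{eq:sum}, stopping for this reason has probability at most $C\Delta_0/\mu$. On any other batch $Y/S$ increases by at most $C\eta Y/S$, and
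\[
 |\rho_i^+-\rho_i|=|z_1^\top Q^2\tilde z_i|/|Qz_1|^2\le C\eta Y/S.
\]
The other two ways of stopping thus require the sum in \eqref{eq:sum} to exceed $c\nu_1$. By Markov's inequality this has probability at most $C\Delta_0$. If $n_*=\infty$, then $f_\theta$ remains within $O(\nu_1)$ of a single ReLU forever, and its risk stays above $R_*$.
\end{proof}

\subsection{Escape at the Gradient-Flow Rate}\label{sec:escape}

Let $D=(\hw_i-\hw_1)_i$, $\delta=|D|$ and $\ell=(h_i-h_1)_i$. When the $h_i$ are near one, $\Delta\asymp\delta+|\ell|$. When all $u_i$ tend to $e_1$,
\begin{equation}\label{eq:convert}
 D_i=s_i^\perp+o(\Delta),\qquad\ell_i=-e_1^\top s_i+o(\Delta),
\end{equation}
where $\perp$ denotes projection onto $e_1^\perp$.

\begin{proposition}\label{prop:escape}
There are $\nu,C>0$ such that the following holds for small $\eta$ and every $b$. Target SGD from a state in $\calR_\nu$ with $|\ell_0|\le\delta_0$ and $\delta_0>0$ satisfies
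\[
 \bigl|\tau-A^{-1}\log(1/\delta_0)\bigr|\le C\bigl(1+\eta\log(1/\delta_0)\bigr)
\]
with probability at least $1-C\mu/\delta_0$. Target GF satisfies the same inequality with $\eta=0$.
\end{proposition}
\begin{proof}
We choose a small $\delta_*$, then $\nu\ll\delta_*$, then $\eta\le\nu$. We may assume $\mu\le\nu\delta_0$, since otherwise the claim is empty for $C\ge1/\nu$. Define the predictable sequence
\[
 \Pi_0=\delta_0,\qquad\Pi_{n+1}=\Pi_n\,\E_n[\delta_{n+1}]/\delta_n,
\]
so that $\delta_n/\Pi_n$ is a martingale. Let $n_*$ be the first $n$ at which $\Pi_n\ge\delta_*$ or one of the following fails:
\begin{equation}\label{eq:tube}
 \tfrac12\le\delta/\Pi\le2,\qquad|\ell|\le2\Pi,\qquad B_s/2\le B\le2q,\qquad
 \max_i\Bigl|\log\frac{a_i}{a_1}-\log\frac{a_{i,0}}{a_{1,0}}\Bigr|\le1.
\end{equation}
Before $n_*$, the pathwise bounds and \eqref{eq:tube} keep every $a_i$ and $|w_i|$ in an interval $[c,C]$ independent of $\delta_*$ and $\nu$. Put
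\[
 \epsilon_n=\Pi_n+\nu e^{-2\lambda n\eta}+\eta+\mu/\Pi_n .
\]
Then $\Delta\le C\Pi$, and $|h_i-1|\le C\epsilon_n$ by \eqref{eq:balance}.

\emph{Drift.} By \eqref{eq:kernel}, $\phi_i=q-B/2+O(\delta^2)$ and $\bar v_i-\phi_i\hw_i=\frac12\sum_j\omega_j(\hw_i-\hw_j)+O(\delta^2)$. So \eqref{eq:flow} gives
\[
 \dot D=\tfrac B2D+O(\Pi\epsilon_n),\qquad\dot\ell=-(2q-B)\ell+O(\Pi\epsilon_n),\qquad\dot B/B=B_t-B+O(\epsilon_n).
\]
We have $|\E_nD^+|\le\E_n\delta^+\le(|\E_nD^+|^2+\Var_nD^+)^{1/2}$. With Lemma~\ref{lem:step} this yields
\begin{equation}\label{eq:Pi}
 \Pi_{n+1}=\Pi_n\bigl(1+\eta B_n/2+O(\eta\epsilon_n)\bigr).
\end{equation}
By induction $\Pi_n\ge\delta_0$, $\epsilon_n\le2\delta_*$ and $\Pi_{n+1}\ge(1+c\eta)\Pi_n$. Hence, on every path, $\eta n_*\le C\log(1/\delta_0)$ and
\begin{equation}\label{eq:sums}
 \sum_{n<n_*}\eta\Pi_n\le C\delta_*,\qquad\sum_{n<n_*}\frac\eta{\Pi_n}\le\frac C{\delta_0},\qquad
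 \sum_{n<n_*}\eta\epsilon_n\le C\bigl(1+\eta\log(1/\delta_0)\bigr).
\end{equation}

\emph{Noise.} By Lemma~\ref{lem:step}, the increments of $\delta/\Pi$ and $\ell/\Pi$ have conditional variance at most $C\eta\mu/\Pi_n$. The increment of the smooth function $\log B$ has variance at most $C\eta\mu$. By \eqref{eq:sums} and Doob's inequality, the martingale parts of all three processes stay below $\nu$ through step $n_*$, except with probability $C\mu/(\nu^2\delta_0)$. We work on this event, where $|\delta/\Pi-1|\le\nu$.

Both $x=\ell/\Pi$ and $x=\log(B/B_t)$ obey
\[
 x_{n+1}=(1-\eta c_n)x_n+O(\eta\epsilon_n)+\text{martingale increment},\qquad c\le c_n\le C.
\]
Here $c_n=2q-B_n/2$ in the first case, and $c_n$ is the logarithmic mean of $B_n$ and $B_t$ in the second. By Lemma~\ref{lem:abel}, $x_n$ stays within $C\delta_*$ of the segment from $0$ to $x_0$. The log head ratios move by at most $C\delta_*$, by Lemma~\ref{lem:step} and \eqref{eq:sums}. For small $\delta_*$, all of \eqref{eq:tube} therefore holds at $n_*$, and $\delta_*\le\Pi_{n_*}\le2\delta_*$.

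\emph{Time.} Summing the recursion for $\log B$ gives $\sum_{n<n_*}\eta(B_t-B_n)=O(1+\eta\log(1/\delta_0))$. Taking logarithms in \eqref{eq:Pi} and using $B_t=2A$, we obtain
\[
 A\eta n_*=\log(1/\delta_0)+O\bigl(1+\eta\log(1/\delta_0)\bigr).
\]
Through step $n_*$ we have $\Delta\le C\delta_*$, so the risk exceeds $R_*$. At $n_*$ the state is within $C\nu$ of the compact set
\[
 \{a_i=|w_i|\in[c,C]\text{ for all }i,\ \delta\ge\delta_*/2\}.
\]
Each point of this set is trainable by Lemma~\ref{lem:target}. A finite cover and Lemma~\ref{lem:track} show that, for small $\nu$, SGD reaches $R_*$ after a further bounded time with probability $1-C\mu$.

For GF, take $\Pi=\delta$ and $\eta=\mu=0$ in $\epsilon_n$. The sums become integrals and the martingale terms are absent.
\end{proof}

\subsection{The Critical Window}\label{sec:critical}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Fix $t_1$. We first show that $s_{\lfloor t_1/\eta\rfloor}/\mu$ converges in law to $Z(t_1)$.

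By Lemma~\ref{lem:track}, the parameters converge in probability, uniformly on $[0,t_1]$, to the path of clones described in Section~\ref{sec:jump}. On that path $\bar v_1=\beta(t)e_1$. Doob's inequality then gives, uniformly and in probability,
\begin{equation}\label{eq:avg}
 \sum_{n\eta\le t}\eta v_{1,n}\longrightarrow e_1\int_0^t\beta.
\end{equation}
Choose a rotation $O_n$ with $O_ne_1=\hw_{1,n}$, as a measurable function of $\hw_{1,n}$ that tends to $I$ as $\hw_{1,n}\to e_1$. Write the samples of batch $n$ as
\[
 O_n^{-1}X_{n,j}=\mu\psi_{n,j}e_1+x_{n,j},\qquad x_{n,j}\in e_1^\perp.
\]
Since $O_n$ depends only on earlier batches, these rotated samples are independent copies of $X$. There are $1/\mu$ of them per unit time, and $(\psi_{n,j},x_{n,j})$ has density $\mu$ times the density of $X$ at $\mu\psi e_1+x$. By the Poisson limit theorem for rare events, the points $(n\eta,\psi_{n,j},x_{n,j})$ converge in law to the Poisson process of Section~\ref{sec:jump}. By Skorokhod's representation theorem we may assume that the points, the parameters and the sums \eqref{eq:avg} all converge almost surely.

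Fix such a realization, and let $Z$ be driven by the limiting points. Choose $L$ so that a sample with $|\psi|>L$ cannot cause a disagreement while $|s/\mu|\le1+\sup_{t\le t_1}|Z(t)|$, and so that no limiting point has $|\psi|=L$. Only finitely many limiting points have $t\le t_1$ and $|\psi|<L$. Almost surely their times are distinct and lie in $(0,t_1)$, and none satisfies $\psi+x^\top Z_i(t-)=0$. We argue by induction over these points.

Between the corresponding batches, \eqref{eq:split} gives
\[
 s_i^+=\bigl(I-\eta[(v_1^\top u_i)I+u_1v_1^\top]+O(\eta^2)\bigr)s_i.
\]
The matrices in square brackets are bounded. By \eqref{eq:avg}, their partial sums times $\eta$ converge uniformly to $(I+e_1e_1^\top)\int\beta$. Summation by parts and Gronwall's inequality show that the products converge uniformly to $\exp(-(I+e_1e_1^\top)\int\beta)$. On $e_1^\perp$ this is the drift in \eqref{eq:Z}.

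At the batch that corresponds to a point $(t,\psi,x)$, a single sample $X=x+o(1)$ can cause a disagreement. It satisfies
\[
 u_i^\top X/\mu=|u_1|\psi_{n,j}+(s_i/\mu)^\top X\longrightarrow\psi+x^\top Z_i(t-).
\]
Its gates therefore converge to those in \eqref{eq:Z}, and its residual tends to $|x|$. The bracket in \eqref{eq:split} equals
\[
 \eta\bigl(I-u_iu_i^\top+O(\eta)\bigr)(v_i-v_1)=\mu\bigl[|x|x(\ind_{\psi+x^\top Z_i(t-)>0}-\ind_{\psi>0})+o(1)\bigr].
\]
This is the jump in \eqref{eq:Z}, and the convergence follows.

Now fix a large $\Lambda$. By Proposition~\ref{prop:jump}, we can choose $t_1$ with
\[
 \Pp(|Z(t_1)|>\Lambda)\ge\Phi(\zeta)-1/\Lambda,\qquad\Pp(|Z(t_1)|<1/\Lambda)\ge1-\Phi(\zeta)-1/\Lambda.
\]
Let $a_*$ be half the smallest head of the limiting initial state. With probability tending to one, SGD has not recovered by step $\lfloor t_1/\eta\rfloor$ and lies in $\calR_\nu$ at that step. By \eqref{eq:convert}, it also satisfies $\ell/\mu=o_{\Pp}(1)$ and $\delta/\mu=\Delta/\mu+o_{\Pp}(1)$ there. Apply Proposition~\ref{prop:capture} on $\{\Delta<\mu/\Lambda\}$ and Proposition~\ref{prop:escape} on $\{\Delta>\Lambda\mu\}$. This gives
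\[
 \limsup|\Pp(\tau<\infty)-\Phi(\zeta)|\le C/\Lambda.
\]
On the second event $\log(\delta/\mu)$ is tight. So the asserted estimate for $\tau$ holds outside an event of probability $C/\Lambda+o(1)$. Let $\Lambda\to\infty$.

For continuity, let $\zeta^{(k)}\to\zeta$ and fix the heads of a point of $\calS$. Choose $\eta_k\to0$ so that the recovery probability from $u_i=e_1+\eta_k\zeta_i^{(k)}$, with $b=1$, is within $1/k$ of $\Phi(\zeta^{(k)})$. The result just proved applies to this diagonal sequence and gives $\Phi(\zeta^{(k)})\to\Phi(\zeta)$.
\end{proof}

\section{Comparison with Reported Simulations}

At $\lambda=1/20$, numerical evaluation of \eqref{eq:kappa} gives $\kappa\approx5.38$. The first-disagreement heuristic has the constant $1/(\pi\lambda)\approx6.37$. \citet[Table~2]{zhao2026} report recovery frequencies over 128 runs from balanced two-unit checkpoints with angle $\delta_0$, which is the setting of Proposition~\ref{prop:critical}.
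\begin{center}
\begin{tabular}{lccccc}
\toprule
$b\delta_0/\eta$ & 0.016 & 0.064 & 0.100 & 0.160 & 0.640\\
\midrule
reported frequency & 0.078 & 0.250 & 0.336 & 0.633 & 0.984\\
limit law $1-e^{-\kappa b\delta_0/\eta}$ & 0.082 & 0.291 & 0.416 & 0.577 & 0.968\\
first-disagreement heuristic & 0.097 & 0.335 & 0.471 & 0.639 & 0.983\\
\bottomrule
\end{tabular}
\end{center}
Each frequency is within two binomial standard errors of the limit law, with no fitted parameter. We ran no new simulations, and no proof depends on these numbers.

\section{Conclusion and Future Work}

In this model GF correctly predicts when SGD recovers, provided that it recovers at all. Whether it does is decided by the survival of the process \eqref{eq:Z}, started from a configuration that pretraining determines.

\paragraph{Scope and extensions.}
The width and dimension are fixed as $\eta\to0$, and we give no rate for the $o(1)$ in Theorem~\ref{thm:main}(b). Source SGD is followed up to time $e^{c_*b/\eta}$, far beyond the critical window but not forever. Initializations outside $\calU$ are not treated. From some of them a unit vanishes during pretraining, and its regrowth could provide another route to recovery. A closed form for $\Phi$ when $d\ge3$ remains open.

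\appendix

\section{Tracking and One-Step Estimates}

\begin{lemma}[Tracking]\label{lem:track}
Consider either task and a compact set of initial states whose flows keep all $w_i$ nonzero on $[0,t_1]$. For each $\rho>0$ and small $\eta$, SGD stays within $\rho$ of the flow up to time $t_1$ with probability at least $1-C\mu$.
\end{lemma}
\begin{proof}
By \eqref{eq:kernel}, the mean field is Lipschitz on a compact neighborhood of these trajectories. Stop SGD on leaving it. The accumulated noise is a martingale with variance at most $Ct_1\mu$, and the accumulated Euler error is $O(\eta)$. Apply Doob's and Gronwall's inequalities.
\end{proof}

\begin{lemma}[Damped sums]\label{lem:abel}
If $x_{n+1}=c_nx_n+y_n$ with scalars $c_n\in[0,1]$, then
\[
 \Bigl|x_n-x_0\prod_{j<n}c_j\Bigr|\le2\max_{k\le n}\Bigl|\sum_{j<k}y_j\Bigr|.
\]
\end{lemma}
\begin{proof}
The coefficient of $y_j$ in $x_n$ lies in $[0,1]$ and is nondecreasing in $j$. Sum by parts.
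\end{proof}

\begin{lemma}[Differences between units]\label{lem:step}
Let $\varphi$ be smooth on $\R^d\setminus\{0\}$, and put $U=\varphi(u_i)-\varphi(u_1)$. For either task and small $\eta$, on a compact set of states with all $a_j>0$ and $w_j\ne0$,
\[
 \E_n[U^+-U]=\eta\dot U+O(\eta^2\Delta),\qquad\Var_nU^+\le C\eta\mu\Delta.
\]
For every batch, $\log(a_i/a_1)$ changes by at most $C\eta\Delta$.
\end{lemma}
\begin{proof}
The vector $v'=v_i-v_1$ is an average of $b$ independent bounded terms, each nonzero with probability at most $C\Delta$. Hence $\E_n|v'|\le C\Delta$ and $\Var_nv'\le C\Delta/b$. Also $\Var_nv_1\le C/b$.

Write $\varphi(\Psi_v(u))=\varphi(u)+\eta\mathsf H(u,v)$ with $\mathsf H=\mathsf H_0+\eta\mathsf H_1$. Here $\mathsf H_0(u,v)=D\varphi(u)(v-(v^\top u)u)$ is linear in $v$, and $\mathsf H_1$ has uniformly bounded derivatives. Then
\[
 U^+-U=\eta\bigl[\mathsf H(u_i,v_1+v')-\mathsf H(u_1,v_1)\bigr].
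\]
The $\mathsf H_0$ part has mean $\eta\dot U$, and the $\mathsf H_1$ part is at most $C\eta^2(\Delta+|v'|)$. The bracket is $C$-Lipschitz in $v'$. At $v'=\E_nv'$ it is $C\Delta$-Lipschitz in $v_1$. Comparing it with its value at the means bounds its variance by $C\Delta/b$.

Finally, $a_i^+/a_i=\varsigma+\eta v_i^\top u_i$, and $v_i^\top u_i=b^{-1}\sum_j(y-f_\theta)(X_j)\sigma(u_i^\top X_j)$ differs from $v_1^\top u_1$ by at most $C\Delta$.
\end{proof}

\section{Source Flow and the Splitting Profile}\label{app:sourceGF}

For positive heads, put $P=\sum_ia_i^2$, $p_i=a_i^2/P$ and $r_i=u_i-e_1$. GF satisfies
\[
 \dot u_i=\bar v_i-(\bar v_i^\top u_i)u_i,\qquad\dot a_i/a_i=\bar v_i^\top u_i-\lambda.
\]
For bounded $P$ and small $r=(r_i)_i$, \eqref{eq:kernel} gives $\bar v_i=\frac{1-P}2e_1-\frac P2\sum_jp_jr_j+O(|r|^2)$ on the source. Therefore
\begin{equation}\label{eq:local}
\begin{gathered}
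 \dot r_i=-\frac{1-P}2(I+e_1e_1^\top)r_i-\frac P2\sum_jp_jr_j^\perp+O(|r|^2),\\
 \dot P=P\bigl(B_s-P+O(|r|)\bigr),\qquad\dot p=O(|r|).
\end{gathered}
\end{equation}
The interaction term contributes $-P|\sum_jp_jr_j^\perp|^2\le0$ to the derivative of $\sum_ip_i|r_i|^2$, so
\begin{equation}\label{eq:weighted}
 \frac d{dt}\sum_ip_i|r_i|^2\le-(1-P)\sum_ip_i|r_i|^2+C|r|^3 .
\end{equation}

\begin{lemma}[Aligned states converge]\label{lem:aligned}
For each $p_*>0$ there is $\rho>0$ such that $\calU$ contains every state with positive heads, $\min_ip_i\ge p_*$, $|r|\le\rho$ and $P\le1-\frac32\lambda$.
\end{lemma}
\begin{proof}
While $\min_ip_i\ge p_*/2$ and $P\le1-\lambda$, \eqref{eq:weighted} gives $|r|\le C\rho e^{-ct}$. Thus $p$ moves by $O(\rho)$, and $\dot P<0$ at $P=1-\lambda$. Both conditions persist for small $\rho$. Then $p$ converges, and $P\to B_s$ by \eqref{eq:local}.
\end{proof}

Let $\chi=(r,P-B_s)$ and $W=\sum_ip_i|r_i|^2+c_0(P-B_s)^2$. Fix a positive lower bound for the $p_i$. We have $B_s>2\lambda$, so \eqref{eq:local}, \eqref{eq:weighted} and Young's inequality give
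\begin{equation}\label{eq:W}
 \dot W\le-\tfrac32\lambda W,\qquad W\asymp|\chi|^2,
\end{equation}
for a small fixed $c_0>0$ and all small $\chi$.

If the gates of units $i$ and $1$ differ at $x$, then $|u_1^\top x|\le C\Delta$, so both $y_s(x)$ and $f_\theta(x)$ are $O(|\chi|)$. Hence, near $\calS$,
\begin{equation}\label{eq:wedge}
 \E_n|v_i-v_1|\le C|\chi|\Delta,\qquad\bar v_1=\lambda e_1+O(|\chi|).
\end{equation}
Subtracting the equations for $u_i$ and $u_1$ now gives
\begin{equation}\label{eq:sdot}
 \dot s_i=-\lambda(I+e_1e_1^\top)s_i+E_i,\qquad|E_i|\le C|\chi|\Delta .
\end{equation}

\begin{lemma}[Splitting profile]\label{lem:profile}
The set $\calU$ is open. Uniformly on its compact subsets, the source flow converges, $|\chi(t)|\le Ce^{-3\lambda t/4}$ for large $t$, and $e^{\lambda t}s(t)\to\xi\in\calZ$. The map $\xi$ is continuous and is nonzero almost everywhere.
\end{lemma}
\begin{proof}
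Openness follows from Lemma~\ref{lem:aligned} and continuity of the flow. The decay of $\chi$ and the convergence of $p$ follow from \eqref{eq:W}, \eqref{eq:local} and a finite cover. By \eqref{eq:sdot} and Gronwall's inequality, $e^{\lambda t}\Delta$ is bounded. So $e^{\lambda t}E_i$ decays exponentially, $e^{\lambda t}e_1^\top s_i\to0$, and $e^{\lambda t}s_i^\perp$ converges. The convergence is uniform, so $\xi$ is continuous. For initial states near $\calS$,
\begin{equation}\label{eq:xi}
 \xi_i=s_i^\perp(0)+\int_0^\infty e^{\lambda t}E_i^\perp\,dt .
\end{equation}

We show that the integral has a small Lipschitz constant near any point of $\calS$. The vector field in the coordinates $(p,\chi)$ is polynomial in $p$, $\chi$ and the kernel remainders from \eqref{eq:kernel}. Each component is therefore a term linear in $\chi$, with coefficients smooth in $p$, plus a remainder that is $O(|\chi|)$-Lipschitz in $\chi$ and $O(|\chi|^2)$-Lipschitz in $p$. Each $E_i$ is such a remainder.

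Take two nearby solutions, with $|\chi|+|\chi'|\le\rho(t):=\rho_0e^{-3\lambda t/4}$. Let $\mathsf x$ be the length of $\chi-\chi'$ in the quadratic form $W$ with weights $p(t)$, and let $\mathsf y=|p-p'|$. The linear part of $\dot\chi$ satisfies \eqref{eq:W}, so
\[
 \dot{\mathsf x}\le-\tfrac34\lambda\mathsf x+C\rho(t)(\mathsf x+\mathsf y),\qquad\dot{\mathsf y}\le C(\mathsf x+\rho(t)\mathsf y).
\]
For a small constant $c$, the quantity $e^{\lambda t/2}\mathsf x+c\mathsf y$ has logarithmic derivative at most $C\rho(t)e^{\lambda t/2}$, which is integrable. Consequently
\[
 |E_i-E_i'|\le C\bigl(\rho(t)\mathsf x+\rho(t)^2\mathsf y\bigr)\le C\rho_0e^{-5\lambda t/4}\bigl(\mathsf x(0)+\mathsf y(0)\bigr).
\]
The integral in \eqref{eq:xi} is thus $C\rho_0$-Lipschitz.

For small $\rho_0$, it follows that $\xi_2$ is injective on each line along which only the second coordinate of $u_2$ varies. By Fubini's theorem, $\{\xi=0\}$ is null near $\calS$. The time-$t$ flow map is locally bi-Lipschitz and multiplies $\xi$ by $e^{-\lambda t}$. Taking preimages at integer times shows that $\{\xi=0\}$ is null in all of $\calU$.
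\end{proof}

\section{Source SGD: Exact Asymptotics}\label{app:sourceSGD}

\begin{proposition}\label{prop:source}
For compact $K\subset\calU$ there is $c_*>0$ with the following property. Let $\eta\to0$ and $T\to\infty$ with $T\le e^{c_*/\mu}$, and let $\theta_0\to\theta_*$ within $K$. Then the source-SGD checkpoint converges in probability to the source-GF limit of $\theta_*$, and $\Delta_N=O_{\Pp}(e^{-\lambda T/2})$. If also $T\le\frac4\lambda\log(1/\mu)$, then $\varsigma^{-N}s_N\to\xi(\theta_*)$ in probability.
\end{proposition}
\begin{proof}
Let $2p_*$ be a positive lower bound for the limiting $p_i$ over $K$. Fix a tube $\{W<\rho,\ \min_ip_i>p_*\}$ in which \eqref{eq:W} and \eqref{eq:wedge} hold, with $\rho$ small. Take a large $L$ and put $n_0=\lfloor L/\eta\rfloor$. We let $\eta\to0$ first and $L\to\infty$ afterwards; constants do not depend on $L$.

By Lemma~\ref{lem:track}, $\theta_{n_0}$ converges in probability to the time-$L$ flow from $\theta_*$. By Lemma~\ref{lem:profile}, we may therefore condition on a state at $n_0$ with $W\le Ce^{-3\lambda L/2}\le\rho/2$, $\Delta\le Ce^{-\lambda L}$ and $\min_ip_i\ge3p_*/2$. Let $n_*$ be the first later exit from the tube. One-step estimates below are for $n_0\le n<n_*$.

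\emph{Confinement.} Let $\mathsf g$ be the centered gradient noise. Since $|\nabla W|+|\nabla F_s|\le C\sqrt W$, Taylor's formula and \eqref{eq:W} give
\[
 W^+\le(1-\eta\lambda)W+\eta\nabla W^\top\mathsf g+C\eta^2|\mathsf g|^2 .
\]
Taking means and iterating,
\begin{equation}\label{eq:EW}
 \E[W_n\ind_{n<n_*}]\le Ce^{-3\lambda L/2}e^{-\lambda(n-n_0)\eta}+C\mu .
\end{equation}
The vector $\mathsf g$ averages $b$ independent bounded centered vectors. Hoeffding's lemma gives $\E_ne^{x^\top\mathsf g}\le e^{C|x|^2/b}$, and hence $\E_ne^{tb|\mathsf g|^2}\le e^{Ct}$ for small $t\ge0$. Put $\mathcal E=e^{c_1W/\mu}$ with $c_1$ small. By Cauchy--Schwarz,
\[
 \E_n\mathcal E^+\le\mathcal E\exp\bigl(-c_1\lambda bW+Cc_1^2bW+C\eta\bigr)
 \le\mathcal E\exp\bigl(-\tfrac12\eta\lambda\log\mathcal E+C\eta\bigr)\le\mathcal E+C'\eta .
\]
The last step holds because the exponent is negative unless $\mathcal E$ is bounded. By optional stopping, an exit through $W\ge\rho$ by step $N$ has probability at most $(e^{c_1\rho/(2\mu)}+C'T)e^{-c_1\rho/\mu}$. This tends to zero if $c_*=c_1\rho/2$.

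\emph{One step of the separation.} The matrix $\mathsf G_i$ in \eqref{eq:split} is a smooth function of $(u_1,u_i,\eta v_1/\varsigma)$, equal to $I$ when $v_1=0$. At $u_1=u_i=e_1$ and $v_1=\lambda e_1$ it equals exactly
\[
 \mathsf A=\varsigma I-\eta\lambda e_1e_1^\top.
\]
Thus $\E_n\mathsf G_i=\mathsf A+O(\eta|\chi|+\eta^2/b)$ and $\Var_n\mathsf G_i\le C\eta^2/b$. The bracket in \eqref{eq:split} is at most $C\eta|v_i-v_1|$. With \eqref{eq:wedge}, and with $\mathsf A$ acting on each component, we obtain
\begin{equation}\label{eq:sstep}
 s^+=\mathsf As+\mathsf m+\mathsf r,\qquad\E_n\mathsf m=0,\quad\E_n|\mathsf m|^2\le C\eta\mu\Delta^2,\quad\E_n|\mathsf r|\le C\eta(|\chi|+\mu)\Delta .
\end{equation}
In particular $\E_n\Delta^+\le(1-\eta\lambda/2)\Delta$ for small $\rho$ and $\eta$. By Lemma~\ref{lem:step}, the total motion of $p$ from $n_0$ to $n_*$ has mean at most $Ce^{-\lambda L}$. Hence
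\[
 \Pp(n_*\le N)\le Ce^{-\lambda L}+o(1),\qquad\E[\Delta_N\ind_{N<n_*}]\le Ce^{-\lambda T/2}.
\]
Together with \eqref{eq:EW}, these prove the first two claims on letting $L\to\infty$.

\emph{Relative error.} Put $Y_n=\varsigma^{-n}s_n$ and $\xi=\xi(\theta_*)$. By Lemma~\ref{lem:profile}, $Y_{n_0}\to\xi$ in probability in our iterated limit, so we may assume $|Y_{n_0}|\le|\xi|+1$. Stop also at $N$ and when $|Y_n|>|\xi|+2$. Let $\Sigma$ be the largest norm of a partial sum of $\varsigma^{-n-1}(\mathsf m_n+\mathsf r_n)$ up to the stop. Doob's inequality, \eqref{eq:sstep} and \eqref{eq:EW} give
\[
 \E\Sigma\le C\bigl(\sqrt{\mu T}+e^{-3\lambda L/4}+T\sqrt\mu\bigr)=Ce^{-3\lambda L/4}+o(1),
\]
since $T\le\frac4\lambda\log(1/\mu)$. The matrix $\mathsf A/\varsigma$ is the identity on $e_1^\perp$ and a scalar in $[0,1]$ on $e_1$. Lemma~\ref{lem:abel}, applied on each subspace, yields
\[
 |Y_n-(\mathsf A/\varsigma)^{n-n_0}Y_{n_0}|\le4\Sigma
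\]
up to and including the stop. If $\Sigma<1/4$, the bound on $|Y_n|$ is never violated. Since $\mathsf A/\varsigma$ fixes $\xi$ and has norm one, $|Y_N-\xi|\le|Y_{n_0}-\xi|+4\Sigma$ on $\{n_*>N,\ \Sigma<1/4\}$. This proves the last claim.
\end{proof}

\section{Global Target Dynamics at Any Width}

\begin{lemma}\label{lem:target}
Every state with $a_i=|w_i|>0$ for all $i$, and with directions $\hw_i$ not all equal, is trainable.
\end{lemma}
\begin{proof}
Balance is preserved. Let $\vartheta_{ij}$ be the angle between $\hw_i$ and $\hw_j$, and let $J(\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/(2\pi)$. This function decreases strictly from $J(0)=1/2$. By \eqref{eq:kernel} and \eqref{eq:flow}, $\phi_i=q-\sum_k\omega_kJ(\vartheta_{ik})$ and
\[
 \dot\omega_i=2\omega_i(\phi_i-\lambda),\qquad
 \dot\hw_i=-\sum_k\omega_k\frac{\pi-\vartheta_{ik}}{2\pi}(\hw_k-\cos\vartheta_{ik}\,\hw_i).
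\]
This system is locally Lipschitz on $[0,\infty)^m\times(S^{d-1})^m$. Its orbit is bounded because $F_t$ is coercive, and each $\omega_i$ stays positive at finite times. We have $\dot F_t=-\sum_i\omega_i[2(\phi_i-\lambda)^2+|\dot\hw_i|^2]$. By LaSalle's principle, at each limit point every \emph{active} unit, meaning one with $\omega_i>0$, satisfies $\bar v_i=\lambda\hw_i$.

\emph{Repulsion.} Suppose that $\vartheta_{ij}\in(0,\pi/2]$ is the largest angle between active units. For active $k$ we have $\cos\vartheta_{jk}\ge\cos\vartheta_{ij}\ge\cos\vartheta_{ik}\cos\vartheta_{ij}$, and the first inequality is strict for $k=j$. Hence $\hw_j^\top\dot\hw_i<0$, and likewise with $i,j$ exchanged. This has two consequences. The largest angle along our orbit is bounded away from zero. Also, a limit point with two distinct active directions has an active pair at angle at least $\pi/2$.

\emph{Some limit point has two active directions.} Suppose not. At a limit point with no active unit, every $\phi_i-\lambda$ equals $A>0$. At a limit point with one active direction $u$, we have $B=B_t$ and
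\[
 \phi_i-\lambda=B_t\bigl[\tfrac12-J(\angle(\hw_i,u))\bigr]\ge0.
\]
This is strict for some $i$, because the directions are not all equal. So $\sum_i(\phi_i-\lambda)$ is positive on the compact limit set. Then $\sum_i\log\omega_i\to\infty$, which contradicts boundedness.

\emph{Risk at such a point.} Take active $i,j$ at angle $\vartheta\ge\pi/2$. Let $e$ be the unit vector along $\hw_i-\hw_j$, and let $\Omega$ be the set on which their gates differ. Subtracting the two equations $\bar v=\lambda\hw$ and using the symmetry of $\Omega$ under $x\mapsto-x$,
\[
 2A\sin(\vartheta/2)=\E\bigl[f_\theta(X)|e^\top X|\ind_\Omega\bigr]=\frac12\sum_k\omega_k\E\bigl[|\hw_k^\top X||e^\top X|\ind_\Omega\bigr].
\]
Polar integration shows that $\E[XX^\top\ind_\Omega]$ has eigenvalues $(\vartheta\pm\sin\vartheta)/\pi$ on a plane containing $\hw_i,\hw_j$, and $\vartheta/\pi$ on its complement. By Cauchy--Schwarz the right side is at most $B(\vartheta+\sin\vartheta)/(2\pi)$. With $t=\vartheta/2\in[\pi/4,\pi/2]$, this gives
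\[
 B\ge\frac{2\pi A}{t/\sin t+\cos t}\ge3.45A,
\]
since the denominator has derivative $\cos t\,(\sin t\cos t-t)/\sin^2t\le0$ and is below $1.82$ at $\pi/4$. Moreover $\E f_\theta^2=\sum_k\omega_k(q-\phi_k)=AB$. Since $\lambda^2\le q^2/10$,
\[
 R_t=\frac d2-qB+\frac{AB}2=\frac d2-\frac{(q+\lambda)B}2\le\frac d2-1.725(q^2-\lambda^2)\le\frac d2-1.55q^2<R_*.
\]
The orbit comes arbitrarily close to this point, so its risk falls below $R_*$ in finite time.
\end{proof}

\section{Proof of the Two-Phase Theorem}\label{app:compose}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The properties of $\Phi$ and part (d) are in Propositions~\ref{prop:jump} and~\ref{prop:critical}. Let $a_*$ be half the smallest limiting source head over $K$. On $K$, $|\xi|$ is bounded above and away from zero. By Lemma~\ref{lem:profile} and \eqref{eq:convert}, there is $T_0$ such that every source-GF checkpoint with $T\ge T_0$ is interior to $\calR_\nu$ and has $|\ell|<\delta\asymp e^{-\lambda T}$. Proposition~\ref{prop:escape} gives (a).

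For (b) and (c), take any admissible sequence $(\eta,b,T,\theta_0)$ with $\eta\to0$. It suffices to find a subsequence along which (b) holds and $\tau_w(T)=\lambda T/A+O_{\Pp}(1+\eta T)$ on $\{\tau_w(T)<\infty\}$. We may assume that $\theta_0\to\theta_*$, that $\Gamma$ has a limit in $[0,\infty]$, and that one of the following cases holds throughout.

\emph{Case 1: $T$ converges to a finite limit.} Then $\Gamma\to\infty$, so $\Phi(\Gamma\xi)\to1$. By Lemma~\ref{lem:track}, the checkpoint converges in probability to a GF checkpoint as above. Proposition~\ref{prop:escape} gives recovery in bounded time with probability tending to one.

\emph{Case 2: $T>\frac4\lambda\log(1/\mu)$.} Then $\Gamma\to0$. By Proposition~\ref{prop:source}, the checkpoint lies in $\calR_\nu$ with probability tending to one and $\Delta_N=O_{\Pp}(\mu^2)$. By Proposition~\ref{prop:capture}, the recovery probability tends to $0=\Phi(0)$.

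\emph{Case 3: $T\to\infty$ and $T\le\frac4\lambda\log(1/\mu)$.} By Proposition~\ref{prop:source}, the checkpoint converges to a point of $\calS$ and
\[
 s_N/\mu=\Gamma\bigl(\xi(\theta_*)+o_{\Pp}(1)\bigr).
\]
By Skorokhod's theorem we may take these convergences to be almost sure. Condition on the checkpoint. Apply Proposition~\ref{prop:capture} if $\Gamma\to0$, Proposition~\ref{prop:escape} with \eqref{eq:convert} if $\Gamma\to\infty$, and Proposition~\ref{prop:critical} otherwise. Dominated convergence, \eqref{eq:Phibounds} and the continuity of $\Phi$ and $\xi$ give (b). The logarithm that determines the recovery time is $\log(1/\delta_N)$ when $\Gamma\to\infty$ and $\log(1/\mu)$ when $\Gamma$ has a finite positive limit. In both cases it equals
\[
 N\log(1/\varsigma)+O_{\Pp}(1)=\lambda T+O_{\Pp}(1+\eta T),
\]
which gives (c).
\end{proof}

Corollary~\ref{cor:same} follows from Cases 1 and 3, with Lemma~\ref{lem:profile} in place of Proposition~\ref{prop:source}. That lemma needs no upper bound on $T$.

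\section{The Gaussian Basin}

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
Part (i) is contained in Lemma~\ref{lem:profile}.

For (ii), let $\mathcal D$ consist of the two-unit states with $a_i>0$ and $0<\omega_i<1$ whose signed angles from $e_1$ have opposite signs and differ by less than $\pi$. It contains the set in Theorem~1 of \citet{zhao2026}. Their Appendices F--H prove three facts about $\theta_0\in\mathcal D$. Source GF keeps $a_i,|w_i|$ positive and converges to a point of $\calS$. The angle between the units is $C_se^{-\lambda t}(1+o(1))$ with $C_s>0$. Target GF keeps $a_i,|w_i|$ positive and its risk tends to $1-2q^2+2\lambda^2<R_*$. So $\theta_0$ is trainable and lies in $\calU_*$, with $\diam\xi=C_s$.

For (iii), write $\theta_0=\alpha\bar\theta$ with $\bar\theta$ standard Gaussian, and let $\vartheta_i$ be the angle between $w_i$ and $e_1$. Consider the condition
\begin{equation}\label{eq:good}
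 \vartheta_i<\pi,\qquad h_i>-\Bigl(1-\frac{\sin^2\vartheta_i}{(\pi-\vartheta_i)^2}\Bigr)^{1/2}\qquad\text{for all }i,
\end{equation}
which does not depend on $\alpha$. Up to a null set it holds when all heads are positive, an event of probability $2^{-m}$. It also holds when $\vartheta_i\le2\pi/3$ and $h_i\ge-1/2$ for all $i$. A cap $\{x_1\ge t\}$ of $S^{n-1}$ has measure at most $e^{-nt^2/2}$ \citep[Lemma~2.2]{ball1997}. So each unit violates these inequalities with probability at most $e^{-d/8}+e^{-(d+1)/10}\le2e^{-d/10}$.

Fix $\bar\theta$ satisfying \eqref{eq:good}, with directions not all equal. By (i) and Fatou's lemma, it is enough to show that $\alpha\bar\theta$ lies in $\calU$ and is trainable for all small $\alpha$.

\emph{Source.} As $\alpha\to0$, the flow of $\theta/\alpha$ converges on bounded time intervals to the flow with $f_\theta$ set to zero. In that flow each unit satisfies
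\[
 \dot h=J(\vartheta)(1-h^2),\qquad\dot\vartheta=-h\,\frac{(\pi-\vartheta)\sin\vartheta}{2\pi},\qquad\dot S=(J(\vartheta)-\lambda)S.
\]
Since $h(0)>-1$, $h$ moves monotonically toward one, and $w$ never vanishes. If $h(0)>0$, then $\vartheta$ is nonincreasing. Otherwise, differentiation shows that $\sin\vartheta/((\pi-\vartheta)\sqrt{1-h^2})$ is conserved, and it is less than one by \eqref{eq:good}. In both cases $\vartheta$ stays bounded away from $\pi$. Therefore $h\to1$ exponentially, and then $\vartheta\to0$ exponentially. The ratios $S_i/S_j$ have positive limits, so $p$ tends to an interior point of the simplex and $r\to0$. At a large fixed time, Lemma~\ref{lem:aligned} applies to the true flow for all small $\alpha$.

\emph{Target.} Fix a small $\rho$. While $|\theta|\le\rho$, we have $\bar v_i=q\hw_i+O(|\theta|^2)$. By \eqref{eq:flow}, each $h_i$ moves toward one, so $|z_i|\asymp S_i$, and each $S_i$ grows at rate at least $A/2$. The flow thus reaches $|\theta|=\rho$, with $\int|\theta|^2dt\le C\rho^2$ until then. The directions and the quantities $\log(S_i/S_j)$ move by $O(\rho^2)$, while $|k_i|\le C\alpha^2$. As $\alpha\to0$, every accumulation point of the states at this time satisfies the hypotheses of Lemma~\ref{lem:target}. Trainability is an open condition, so $\alpha\bar\theta$ is trainable for small $\alpha$.
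\end{proof}

\end{document}
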